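# Trading coupling budget for transient growth in temporal networks of chaotic maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network whose links change in time can synchronize chaotic units on a coupling budget that is too small for any static network. Here, we determine what this saving costs in transient amplification. We consider one-dimensional maps with Lyapunov exponent $h>0$, coupled through the map itself on undirected networks with nonnegative weights and a budget $\epsilon$ per node and time step. As $\epsilon\to0$, for networks with at least $\epsilon^{-3}$ nodes, we prove that the least possible amplification $M$ of infinitesimal perturbations obeys $\ln M\sim h/\epsilon$. If every update must be a weighted average, the sharp law is $\ln M\sim2h/\epsilon$. A commutative network attains this second law and synchronizes the nonlinear maps exactly from every initial state. No commutative network, averaging or not, can bring the constant below $3/2$. Thus, in this model, the best temporal networks require noncommuting Laplacians.

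## I. Introduction

Chaotic units stay synchronized only if their coupling removes differences as fast as the dynamics create them. In a static network, this requires a coupling budget above a threshold $\sigma_c$, however the links are arranged [1]. Zhang and Strogatz [2] showed that temporal networks can pass this threshold while respecting the budget at every instant. Their design builds on commutative graphs [3,4] and exploits the negative curvature of the master stability function [5], which they established for a whole class of one-dimensional maps. They asked whether optimal temporal networks exist, and whether noncommuting Laplacians would do better than their design.

They also pointed out that a slowly switching network can lose synchrony during a transient, even if it is asymptotically stable. For maps, this effect decides the design problem. As we show below, a sufficiently large network can make the transverse Lyapunov exponent equal to $-\infty$ on any positive budget. The exponent therefore cannot single out the best design. The question becomes how much a perturbation must grow before the network removes it.

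Several lines of work come close to this question. Intermittent resetting is an old way of synchronizing chaos [6]. Intervals of favorable switching rates have been analyzed for maps [7] and recently for flows [8], and the order of links is known to affect the speed of coordination [9]. Niu *et al.* [10] derived resource bounds on the asymptotic contraction rate of certain directed temporal networks. Transients have been optimized for static networks [11]. Studies of finite-time consensus [12–14] and of the telephone problem [15,16] count rounds or calls. Such counts do not bound the total link weight, because many weak links can be cheaper than one strong link.

In this Article, we find the sharp relation between budget and transient amplification for the maps of Ref. [2], on large undirected networks with nonnegative weights and small budgets. The lower bounds allow arbitrary aperiodic switching, and the matching designs are explicit and periodic. We find that averaging updates cost exactly a factor of two, and that commuting Laplacians cost a factor between $3/2$ and $2$. To our knowledge, neither separation was known.

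## II. Networks of coupled maps

We study the system from Ref. [2],

$$
x_i[t+1]=\beta F(x_i[t])-\sigma\sum_{j=1}^nL_{ij}[t]F(x_j[t]),\qquad i=1,\dots,n, \tag{1}
$$

with $F:\mathbb R\to\mathbb R$ and $0<\sigma<\beta$. A *temporal network* is a prescribed sequence of Laplacians $L[t]$ of undirected graphs with nonnegative weights, normalized by $\operatorname{tr}L[t]=n-1$. Any pair of nodes may be linked. The sign condition makes the trace a real budget, since negative weights could otherwise pay for arbitrarily large positive ones.

Set

$$
\epsilon=\sigma/\beta,\qquad K_t=\epsilon L[t],\qquad W_t=I-K_t .
$$

Each step applies $\beta F$ at every node and then multiplies by $W_t$. From now on, link weights refer to $K_t$. We write $d_t(i)=(K_t)_{ii}$ for the degree of node $i$ and call $\operatorname{tr}K_t$ the *cost* of step $t$.

Along a synchronous trajectory $s[t]$, perturbations obey

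$$
\delta[t+1]=\beta F'(s[t])\,W_t\,\delta[t].
$$

We assume that $s[t]$ is typical for an ergodic invariant measure $\rho$ with Lyapunov exponent $h=\int\ln|\beta F'|\,d\rho\in(0,\infty)$. The static threshold is then $\sigma_c=\beta(1-e^{-h})$.

Let $V=\mathbf 1^\perp$ be the transverse subspace, let $\|\cdot\|_\perp$ be the Euclidean operator norm on $V$, and put $\Phi_{t,T}=W_{t+T-1}\cdots W_t$. The transverse Lyapunov exponent and the *transient amplification* are

$$
\Gamma=h+\limsup_{T\to\infty}\frac{\ln\|\Phi_{0,T}\|_\perp}{T},
\qquad
M=\sup_{t,T\ge0}\;e^{hT}\|\Phi_{t,T}\|_\perp. \tag{2}
$$

When $|F'|$ is constant, as for Bernoulli and tent maps, $M$ is exactly the worst factor by which an infinitesimal transverse perturbation can grow. In general, $hT+\ln\|\Phi_{t,T}\|_\perp$ is the $\rho$-average of the logarithm of that factor over the given window.

We distinguish three classes of networks.

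- A network is *averaging* if $d_t(i)\le1$ for all $i$ and $t$. Then $W_t$ is a stochastic matrix. A node with $d_t(i)>1$ is said to *overshoot*.
- A network is *commutative* if all the $K_t$ commute.
- A commutative network is *nested* if all the $K_t$ have the eigenvectors

$$
v_\ell\propto(\underbrace{1,\dots,1}_{\ell-1},\,-(\ell-1),\,0,\dots,0)^\top,\qquad \ell=2,\dots,n. \tag{3}
$$

This is the basis of Ref. [17], which was adopted in Ref. [2].

Let $M_{\rm all}$, $M_{\rm avg}$, $M_{\rm com}$ and $M_{\rm nest}$ be the infima of $M$ over the networks with $\Gamma<0$, taken among all networks and within each of the three classes.

**Theorem.** *Fix $h>0$. As $\epsilon\to0$, uniformly in $n\ge\epsilon^{-3}$,*

$$
\ln M_{\rm all}=\frac h\epsilon+O\!\left(\ln\frac1\epsilon\right), \tag{4}
$$

$$
\ln M_{\rm avg}=(2+o(1))\frac h\epsilon,\qquad \ln M_{\rm nest}=(2+o(1))\frac h\epsilon, \tag{5}
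$$

$$
\left(\tfrac32-o(1)\right)\frac h\epsilon\le\ln M_{\rm com}\le(2+o(1))\frac h\epsilon. \tag{6}
$$

In other words, if a large amplification $M$ can be tolerated, a large network needs the coupling strength $\sigma\sim\beta h/\ln M$. An averaging network needs twice as much.

In our designs, it is enough to check that $\operatorname{tr}K_t\le\epsilon(n-1)$. Any remainder can be spent by replacing $K_t$ with

$$
(1-\theta_t)K_t+\theta_t\left(I-\mathbf 1\mathbf 1^\top/n\right)
$$

for a suitable $\theta_t\in[0,1)$. This multiplies $W_t$ by $1-\theta_t$ on $V$ and preserves all three classes. Nodes that receive equal values before the replacement still do so afterward.

## III. Temporal networks that synchronize on a small budget

We first note how far the design of Ref. [2] can go with nonnegative weights. Its eigenvalues form two degenerate groups, each with time average $1$. The larger group contains at least half of the transverse modes, so its eigenvalue satisfies $0\le\lambda[t]\le2$. For $\epsilon<1/2$, concavity gives $\ln(1-\epsilon\lambda)\ge\frac\lambda2\ln(1-2\epsilon)$, and hence $\Gamma\ge h+\frac12\ln(1-2\epsilon)$. Synchronization therefore requires

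$$
\sigma>\tfrac12(1+e^{-h})\,\sigma_c, \tag{7}
$$

a saving of less than a factor of two.

The same eigenvectors allow much more if the modes take turns at the point $\sigma\lambda=\beta$, where the master stability function is $-\infty$. In terms of nodes, a synchronized cluster absorbs one block of newcomers at each step. Growing a set of agreeing nodes is a familiar strategy in finite-time consensus [13].

**Proposition 1.** *If $n-1\ge8/\epsilon^2$, there is a periodic network, both averaging and nested, with $\Gamma=-\infty$ and*

$$
\ln M\le 2h/\epsilon+h .
$$

*For every $F$ and every initial state, it makes all nodes of Eq. (1) exactly equal by the end of the first period.*

*Proof.* Put $g=\lfloor\epsilon(n-1)/2\rfloor$, $q=\lceil(n-1)/g\rceil$, and $n_a=\min(1+ag,n)$ for $a=0,\dots,q$. The assumption on $n$ gives

$$
q-1<(n-1)/g\le2/\epsilon+1 .
$$

Let $Q_m$ be the Laplacian of the complete graph with unit weights on the first $m$ nodes. We use periodically

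$$
K^{(a)}=\frac{Q_{n_a}-Q_{n_{a-1}}}{n_a},\qquad a=1,\dots,q. \tag{8}
$$

The weights are nonnegative and every degree is below $1$. There are fewer than $gn_a$ links, each of weight $1/n_a$, so the cost is below $2g\le\epsilon(n-1)$.

We have $Q_mv_\ell=mv_\ell$ for $\ell\le m$ and $Q_mv_\ell=0$ for $\ell>m$. Thus all eigenvalues of $K^{(a)}$ lie in $[0,1]$, and those with $n_{a-1}<\ell\le n_a$ equal $1$. Any $q$ consecutive steps annihilate $V$, and shorter products have norm at most $1$. Hence $M\le e^{h(q-1)}$.

For the nonlinear claim, suppose that the first $n_{a-1}$ nodes agree before step $a$. This holds for $a=1$ because $n_0=1$. They still agree after $\beta F$ is applied, so $Q_{n_{a-1}}$ annihilates the resulting vector. The step then acts as $I-Q_{n_a}/n_a$, which makes the first $n_a$ nodes equal. Induction completes the proof. ∎

For the optoelectronic maps of Ref. [2], we have $\beta=2.8$, $h\approx0.444$ and $\sigma_c\approx1.00$, and Eq. (7) requires $\sigma>0.82$. With $n=99$ and $g=7$, Eq. (8) synchronizes the same maps at $\sigma=0.4$ in $14$ steps, with $M<330$.

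## IV. Critical role of the recovery time

A perturbation grows at rate $h$ until the network removes it. To bound $M$ from below, we show that short windows cannot contract all of $V$ strongly. In the lower bounds, we label any $T\ge1$ consecutive steps by $1,\dots,T$ and write $\Phi=W_T\cdots W_1$.

**Proposition 2.** *Every temporal network satisfies $\|\Phi\|_\perp\ge1-T\epsilon$.*

*Proof.* Assume $T\epsilon<1$ and work on $V$, which has dimension $N=n-1$. Let $m$ be the total number of eigenvalues larger than $1$ among $K_1,\dots,K_T$. Replace those eigenvalues by $0$, and call the resulting matrices $K_t'$, $W_t'$ and $\Phi'$. Then

$$
\sum_t\operatorname{tr}K_t'\le T\epsilon N-m,
$$

and in particular $m<N$.

By telescoping, $\Phi-\Phi'$ has rank at most $m$. The two products therefore agree on a subspace $Y$ of dimension $N-m$. Moreover,

$$
I-\Phi'=\sum_tK_t'W_{t-1}'\cdots W_1'.
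$$

Each $W'_t$ is a contraction and each $K'_t$ is positive semidefinite, so $I-\Phi'$ has trace norm at most $T\epsilon N-m$. Summing $y^\top(I-\Phi')y$ over an orthonormal basis of $Y$ gives

$$
(N-m)(1-\|\Phi\|_\perp)\le T\epsilon N-m\le T\epsilon(N-m).\qquad∎
$$

Recovery thus takes at least about $1/\epsilon$ steps, while Eq. (8) takes about $2/\epsilon$. For averaging networks, the larger value is correct.

Intuitively, a node forgets its state efficiently only while it is strongly coupled, and few nodes can be strongly coupled at once. One move within this small set does not spread the state over the network. The state must either move a second time or pass to a weakly coupled node. In the latter case, reciprocity forces an equal flow in the opposite direction. Both options cost two units. The result can be viewed as a weighted counterpart of the factor two in the telephone problem [15,16].

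**Proposition 3.** *Let the network be averaging, with $n\ge1/\epsilon$. If $0<\eta\le1$ and $T\epsilon\le2-\eta$, then*

$$
5\|\Phi\|_\perp+9\epsilon\ \ge\ \frac\eta2\,4^{-4/\eta}. \tag{9}
$$

*Proof.* Give a path $\pi=(i_0,\dots,i_T)$ the weight $w(\pi)=\prod_t(W_t)_{i_ti_{t-1}}\ge0$. Then $\Phi_{ji}$ is the total weight of the paths from $i$ to $j$. Define the active sets

$$
G_t=\{i:d_t(i)>1/2\}.
$$

The budget implies $|G_t|\le2\epsilon n$ and $\sum_t|G_t|\le4n$.

*An auxiliary process.* Start one walker at every node. At step $t$, a walker outside $G_t$ stays where it is. A walker at $i\in G_t$ chooses $j$ with probability $(W_t)_{ij}$. It goes to $j$ if $j\in G_t$, and it is removed otherwise. Since the columns of $W_t$ sum to $1$, the expected number of walkers at any node never exceeds $1$.

Charge a walker one unit whenever it changes nodes and two units when it is removed. The expected total charge at step $t$ is at most

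$$
\sum_{\substack{i,j\in G_t\\ i\ne j}}(W_t)_{ij}+2\sum_{i\in G_t,\ j\notin G_t}(W_t)_{ij}
\ \le\ \sum_{i\ne j}(W_t)_{ij}\ \le\ \epsilon n .
$$

The first inequality uses the symmetry of $W_t$. Over the whole window, the expected charge is at most $(2-\eta)n$.

Call a walker *cheap* if it is never removed and changes nodes at most once. Every other walker is charged at least two units. The expected number $m$ of cheap walkers therefore satisfies $m\ge\eta n/2$.

*Cheap paths carry substantial weight.* Let $\mathcal P$ be the set of paths of cheap walkers, and let $\tilde w(\pi)$ be the probability that the walker starting at $i_0$ follows $\pi$. Thus $\sum_{\mathcal P}\tilde w=m$. Put

$$
X(\pi)=\sum_{t:\ i_{t-1}\notin G_t}d_t(i_{t-1}).
$$

Because $1-d\ge4^{-d}$ on $[0,1/2]$,

$$
w(\pi)=\tilde w(\pi)\prod_{t:\ i_{t-1}\notin G_t}\bigl(1-d_t(i_{t-1})\bigr)\ \ge\ \tilde w(\pi)\,4^{-X(\pi)}.
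$$

The bound on the expected number of walkers per node gives $\sum_{\mathcal P}\tilde wX\le\sum_{t,i}d_t(i)\le2n$. By Jensen's inequality,

$$
\sum_{\mathcal P}w\ \ge\ m\,4^{-2n/m}\ \ge\ \frac{\eta n}2\,4^{-4/\eta}. \tag{10}
$$

*Cheap paths do not spread.* A path in $\mathcal P$ either is constant or has both endpoints in the same set $G_t$. Write $\gamma=\|\Phi\|_\perp=\|\Phi-\mathbf 1\mathbf 1^\top/n\|$. Then

$$
\begin{aligned}
\sum_{\mathcal P}w
&\le\operatorname{tr}\Phi+\sum_t\mathbf 1_{G_t}^\top\Phi\,\mathbf 1_{G_t}\\
&\le1+n\gamma+\sum_t|G_t|\left(\frac{|G_t|}n+\gamma\right)
\le n(9\epsilon+5\gamma).
\end{aligned}
$$

Comparison with Eq. (10) proves Eq. (9). ∎

Proposition 3 does not assume commutativity. Among averaging networks, neither noncommuting Laplacians nor random switching can improve on Eq. (8) to leading order.

## V. Overshooting hubs that outperform averaging networks

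Proposition 3 relies on the positivity of path weights, which fails when a node overshoots. We now show that overshooting at a vanishing fraction of the nodes removes the factor two. All links remain undirected and nonnegative.

The mechanism is visible in a star whose $k$ leaves share a value $x$ and whose hub has value $y$. A step with link weight $w$ conserves $kx+y$ and multiplies $x-y$ by $1-(k+1)w$. The leaves acquire the old value of the hub when this factor is $-k$. In one step, that requires $w=1$ and costs $2k$. Three steps with factor $-k^{1/3}$ have the same effect and cost only about $2k^{1/3}$ each.

**Proposition 4.** *Let $q=\lceil1/\epsilon\rceil$ and $k=\lceil8\epsilon^{-3/2}\rceil$. For every $n\ge q(k+1)$, there is a network of period $q+5$ with $\Gamma=-\infty$ and*

$$
M\le(2k+1)^2e^{h(q+8)}. \tag{11}
$$

*At most a fraction $\epsilon^{3/2}/8$ of its nodes ever overshoot.*

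*Proof.* Divide the nodes into $r=q\lfloor n/(q(k+1))\rfloor$ stars whose sizes differ by at most one. Star $a$ has one hub and $k_a$ leaves, where $k\le k_a\le2k+1$ and $k_a\le n/r$. Divide the stars into $q$ equal batches. We use three kinds of steps, each named after its matrix $W$.

- **$R_b$, for $b=1,\dots,q$.** In each star $a$ of batch $b$, link every pair of leaves with weight $1/k_a$. The cost is the sum of $k_a-1$ over the batch, which is at most $(n-r)/q$.
- **$B$.** Link every hub to every other node with weight $1/n$. The cost is below $2r\le2(n-1)/k$.
- **$S$.** Link the hub of each star $a$ to its own leaves with weight $w_a=(1+k_a^{1/3})/(k_a+1)$. The cost is $\sum_a2k_aw_a\le\sum_a4k_a^{1/3}\le4k^{-2/3}(n-1)$.

Each cost is at most $\epsilon(n-1)$. Only hubs can overshoot, and $r/n\le1/k\le\epsilon^{3/2}/8$. One period consists of

$$
R_1,\dots,R_q,\ B,\ S,\ S,\ S,\ B. \tag{12}
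$$

Let $V_a$ be the space of zero-sum vectors supported on the leaves of star $a$. Let $V_*$ be the space of zero-sum vectors that are constant on the leaves of each star. Then $V$ is the orthogonal sum of $V_*$ and the $V_a$.

On $V_a$, the step $B$ acts as the scalar $1-r/n$ and $S$ acts as $1-w_a$. The step $R_b$ acts as $0$ if star $a$ is in batch $b$, and as $1$ otherwise. All these numbers lie in $[0,1]$. Since the matrices are symmetric, they also preserve $V_*$.

On $V_*$, each $R_b$ is the identity. We claim that $BS^3B=0$ there. The first $B$ sets every hub to the network mean, which is $0$. Let $x_a$ be the resulting leaf value in star $a$. After $S^3$, the leaf and hub values satisfy

$$
k_ax_a'+y_a'=k_ax_a,\qquad x_a'-y_a'=-k_ax_a .
$$

Hence $x_a'=0$ for every $a$. The vector still sums to zero, so $\sum_ay_a'=0$. The second $B$ sets the hubs to $0$ and adds $\sum_ay_a'/n=0$ to every leaf. This proves the claim.

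Every window of $q+9$ steps contains all the $R_b$ and a complete block $B,S,S,S,B$, so it annihilates $V$. Any window containing a complete block has norm at most $1$. A window without one contains at most six factors $S$, each of norm at most $(2k+1)^{1/3}$. The other factors are symmetric stochastic matrices and hence contractions. Equation (11) follows. ∎

## VI. Limits of commutative networks

The steps $B$ and $S$ do not commute. We now show that a commutative network cannot match their performance, even if its nodes overshoot.

In a commutative network, almost every mode must have an eigenvalue near or above $1$ at some step. This gives each node a profile of the times at which its modes are removed. We compare two demands on the links. Removing modes cheaply favors links between nodes with similar profiles, while mixing the network requires links between nodes with different profiles.

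**Proposition 5.** *Let the network be commutative, with $\epsilon\le1/16$ and $n\ge1/\epsilon$. If $T\epsilon\le\frac32-7\sqrt\epsilon$, then*

$$
\|\Phi\|_\perp\ge\epsilon^{1/\sqrt\epsilon}. \tag{13}
$$

*For a nested network, Eq. (13) holds whenever $T\epsilon\le2-13\sqrt\epsilon$.*

*Proof.* Put $\eta=\sqrt\epsilon\le1/4$. Suppose that $T\epsilon\le2$ and that Eq. (13) fails, so $\|\Phi\|_\perp<\eta^{2/\eta}$. Let $\bar K=\sum_{t=1}^TK_t$ have link weights $\bar A_{ij}$ and trace $C$. Since $C<T\epsilon n$, it suffices to prove that $C\ge(\frac32-7\eta)n$, and that $C\ge(2-13\eta)n$ in the nested case.

*Assigning modes to times.* Fix a common orthonormal eigenbasis of $V$, using Eq. (3) in the nested case. If a mode has eigenvalue at least $1-\eta$ at some step, assign it to one such step.

By concavity of the logarithm, $1-\lambda\ge\eta^{2\lambda}$ for $0\le\lambda\le1-\eta$. The eigenvalues of an unassigned mode must therefore sum to more than $1/\eta$. Consequently,

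$$
\bar K\succeq(1-\eta)I\quad\text{on }V, \tag{14}
$$

and at most $\eta C\le2\eta n$ modes are unassigned. The number $\nu$ of assigned modes is thus at least $(1-3\eta)n$.

Let $P_t$ be the orthogonal projection onto the modes assigned to step $t$, and let $P_0=I-\sum_{t\ge1}P_t$. Define

$$
u_t(i)=\sqrt{(P_t)_{ii}},\qquad Z_{ij}=\sum_{t=0}^Tu_t(i)u_t(j),\qquad D=2\sum_{i<j}\bar A_{ij}Z_{ij}.
$$

Here $Z_{ii}=1$, and $Z_{ij}$ measures the similarity of two profiles.

*The cost of removing modes.* We claim that, for $i\ne j$,

$$
(P_t)_{ii}+(P_t)_{jj}-2(P_t)_{ij}\le1+Z_{ij}. \tag{15}
$$

Write $p=(P_t)_{ii}$, $p'=(P_t)_{jj}$ and $c=|(P_t)_{ij}|$. Put $a=\sqrt{pp'}$ and $b=\sqrt{(1-p)(1-p')}$. Both $P_t$ and $I-P_t$ are positive semidefinite, so $c\le\min(a,b)$. Also $a+b\le1$ by the Cauchy–Schwarz inequality. Therefore

$$
p+p'-1+c\le(a-b)(a+b)+\min(a,b)\le a .
$$

Since $\sum_{t'=0}^T(P_{t'})_{ij}=0$, we also have

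$$
Z_{ij}\ge a+\sum_{t'\ne t}|(P_{t'})_{ij}|\ge a+c .
$$

These two inequalities give Eq. (15).

Multiply Eq. (15) by the weight of the link $\{i,j\}$ at step $t$, and sum over links and steps. The left side becomes $\sum_t\operatorname{tr}(K_tP_t)\ge(1-\eta)\nu$. Hence

$$
C+D\ge2(1-\eta)\nu. \tag{16}
$$

*The cost of mixing.* For $t\ge1$, we have $(1-\eta)^2P_t\preceq K_t^2$. Nonnegativity of the weights gives $(K_t^2)_{ii}\le2d_t(i)^2$. It follows that

$$
\mathbf 1^\top u_t\le\frac{\sqrt2\,\epsilon n}{1-\eta}.
$$

Using $Z_{ii}=1$ and then Eq. (14), we obtain

$$
\begin{aligned}
C-D=\sum_{t=0}^Tu_t^\top\bar Ku_t
&\ge(1-\eta)\sum_{t=1}^T\left(\|u_t\|^2-\frac{(\mathbf 1^\top u_t)^2}{n}\right)\\
&\ge(1-\eta)\nu-\frac{2T\epsilon^2n}{1-\eta}\ \ge\ (1-\eta)\nu-2\eta n .
\end{aligned} \tag{17}
$$

Adding Eqs. (16) and (17) gives

$$
2C\ge3(1-\eta)(1-3\eta)n-2\eta n\ge(3-14\eta)n,
$$

as required.

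*The nested case.* The matrices $Q_\ell-Q_{\ell-1}$, for $\ell=2,\dots,n$, span all matrices that annihilate $\mathbf 1$ and have the eigenvectors (3). We can therefore write

$$
K_t=\sum_\ell a_{t,\ell}(Q_\ell-Q_{\ell-1}),
$$

where $a_{t,\ell}\ge0$ is the weight of each link from node $\ell$ to an earlier node. The cost of the step is $2\sum_\ell(\ell-1)a_{t,\ell}$, and its eigenvalue on $v_\ell$ is $\ell a_{t,\ell}+\sum_{j>\ell}a_{t,j}$.

For $\ell\ge\eta n$, the budget bounds the last sum by $\epsilon n/(2\ell)\le\eta/2$. Also $(\ell-1)/\ell\ge1-\eta$, because $n\ge1/\eta^2$. If such a mode is assigned to step $t$, then

$$
2(\ell-1)a_{t,\ell}\ge2(1-\eta)(1-3\eta/2).
$$

At least $(1-4\eta)n$ assigned modes have $\ell\ge\eta n$. Summing their contributions gives $C\ge(2-13\eta)n$. ∎

*Proof of the Theorem.* For small $\epsilon$, the condition $n\ge\epsilon^{-3}$ implies the size assumptions of all five propositions. Propositions 1 and 4 give the upper bounds. For the lower bounds, we use $\ln M\ge hT+\ln\|\Phi\|_\perp$ with the following windows.

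- For arbitrary networks, take $T=\lfloor1/\epsilon\rfloor-1$. Proposition 2 gives $\|\Phi\|_\perp\ge\epsilon$.
- For averaging networks, take $\eta=12/\ln(1/\epsilon)$ and $T=\lfloor(2-\eta)/\epsilon\rfloor$. Then $4^{-4/\eta}\ge\sqrt\epsilon$, so Proposition 3 gives $\|\Phi\|_\perp\ge\epsilon$ for small $\epsilon$.
- For commutative and nested networks, take the largest $T$ allowed by the corresponding part of Proposition 5. Then $\ln\|\Phi\|_\perp\ge-\epsilon^{-1/2}\ln(1/\epsilon)$, which is negligible compared with $1/\epsilon$.

Equations (4)–(6) follow. ∎

## VII. Discussion

To summarize, the saving found in Ref. [2] can be made arbitrarily large for sufficiently large networks of maps, without negative weights. Its unavoidable price is a transient amplification that is exponential in the inverse budget. We determined the constant in the exponent for all networks, for averaging networks, and for the eigenbasis of Ref. [2].

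For this model and this measure of performance, the results answer two questions from that paper. Asymptotically optimal temporal networks exist and can be periodic. They must use both overshooting and noncommuting Laplacians, since forbidding either one raises the constant. The lower bounds hold for every switching sequence, so they also apply to each realization of a random network.

The factor two for averaging networks comes from reciprocity. With one-way links, batches of about $\epsilon n$ nodes could simply copy a leader, and all differences would vanish in about $1/\epsilon$ steps. The hubs of Sec. V recover this speed with undirected links.

The results have limitations. The laws are asymptotic, and the relative error in our bound for averaging networks decays only as $1/\ln(1/\epsilon)$. Both designs use exactly tuned weights. The quantity $M$ describes the linearized dynamics, and we proved global nonlinear synchronization only for the design in Eq. (8).

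Finally, we have not determined the constant for general commutative networks. It lies between $3/2$ and $2$, and a value below $2$ would require both overshooting and an eigenbasis other than Eq. (3). It would also be interesting to find the corresponding laws for continuous-time chaotic oscillators, where no finite pulse of coupling removes a mode exactly.
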